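# Bound Work: Exact Work Capacity and Irreversibility of Channels with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The work needed to create a thermodynamic resource can usually be recovered from it. This holds for states, for memoryless channels, and for patterns on a tape. Whether it holds for an environment that remembers and responds to an agent has been an open question. We show that it fails, by almost the largest possible margin. We first determine the work capacity of every environment whose hidden states communicate. The capacity is given by a variational formula over a single round, is computable to any accuracy, and vanishes exactly when the channel is also causal in reversed time. We then construct environments that carry *bound work*. No classical or quantum agent extracts anything from them, yet every finite classical or quantum machine that implements them pays at least $(\log_2|\mathcal S|-1)\,k_{\rm B}T\ln 2$ per round, where $\mathcal S$ is the percept alphabet. Bell correlations arranged in time give a general source of this effect: dissipation begins at Bell's bound for classical machines and at Tsirelson's bound for quantum machines. Finally, a second environment can activate bound work, so work capacity is not subadditive, contrary to an earlier claim.

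## I. Introduction

Free energy has two meanings: the work required to make something, and the work that can be drawn from it. In the limit of many copies, the two agree for states [2] and for memoryless channels [3,4]. They also agree for patterns on a tape, provided that the machines writing and consuming the pattern have suitable memories [5,6].

Organisms and artificial agents face a more general resource, an environment that remembers their actions and responds to them. Fiderer, Barth, Smith, and Briegel [1] formulated the thermodynamics of such percept–action loops. They introduced the *work capacity*, the best rate at which a finite agent can extract work, and found formulas for channels without memory and for channels that ignore their input. When both memory and feedback are present, two questions remain:

How much work does an environment offer? And is that amount enough to run it?

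The second question is posed as open in Ref. [1, Sec. VII] and, for quantum combs, by Zambon and Adesso [7].

We answer the first question for all communicating environments. The answer to the second is no. There are environments that offer no work at all, although running them costs nearly as much as erasing the entire percept register in every round. By analogy with bound entanglement [8], we say that they carry bound work.

The closest earlier results concern the cost of responding online. Cabello et al. [9] and Thompson et al. [10] showed that producing an input–output process can dissipate heat, and Ref. [10] showed that quantum memory can reduce the loss. Their minimal costs are derived for classical machines whose memory is a function of the observed past (see also Ref. [11]). They are not compared with the work that an adaptive partner could recover. For quantum sources without feedback, agents with classical memory suffer a work deficit [12,13], which disappears with enough quantum memory [13]. Irreversibility also arises when the equilibrium state is uncertain [14]. In contrast, our environments are classical and exactly known, and the gap persists when both parties have arbitrary finite quantum memories.

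Section II fixes the framework. Section III gives the formula for work capacity, and Sec. IV characterizes the environments for which it vanishes. Section V establishes bound work. Section VI develops the example of Bell correlations, and Sec. VII discusses open problems. All proofs are in the Supplemental Material.

## II. Framework

We use the setting of Ref. [1]. Logarithms are binary, work is measured in units of $k_{\rm B}T\ln2$, and $x_{t:n}=(x_t,\dots,x_{n-1})$. The set of distributions on a finite set $\mathcal X$ is $\Delta(\mathcal X)$, and $h_2$ is the binary entropy. Actions $A_t$ and percepts $S_t$ take values in a common finite alphabet $\mathcal A=\mathcal S$.

**Definition 1.** An *environment model* consists of a finite set $\mathcal Z$ of hidden states, an initial distribution $p_{Z_0}$, and transition probabilities $\phi(s,z'|a,z)$. With the matrices $(T_{s|a})_{z'z}=\phi(s,z'|a,z)$, put

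$$\nu_\mu(s_{0:n}|a_{0:n})=\mathbf 1^{\top}T_{s_{n-1}|a_{n-1}}\cdots T_{s_0|a_0}\,\mu .$$

The *environment channel* is $\mathtt{env}=\nu_{p_{Z_0}}$. The model is *communicating* if the stochastic matrix $\bar T=|\mathcal A|^{-1}\sum_{s,a}T_{s|a}$ is irreducible. In that case $\pi$ denotes its unique, strictly positive, stationary distribution.

Thus a model is communicating if every hidden state can be reached from every other, with positive probability, under some sequence of actions. We assume neither aperiodicity nor that the hidden state can be inferred or reset.

**Definition 2** [1]. An *agent model* consists of a finite memory $\mathcal M$, an initial distribution $p_{M_0A_0}$, and a transition matrix $\Theta$ with entries $\theta(a_{t+1},m_{t+1}|s_t,m_t)$. Its *work rate* is

$$W=\lim_{n\to\infty}\frac{W_n}{n},\qquad W_n=\sum_{t<n}\big[H(A_t|M_t)-H(S_t|M_t)\big]. \tag{1}$$

The *work capacity* $C^{\rm work}(\mathtt{env})$ is the supremum of $W$ over all agent models.

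The limit exists, and $0\le C^{\rm work}\le\log|\mathcal S|$ [1]. The sum $W_n$ is the Landauer bound on the total work of an agent that plays $n$ rounds and then restores its memory and register.

A *quantum agent* has a finite-dimensional quantum memory and a quantum channel $\Theta$, and the environment measures the register in the standard basis. Equation (1) is then read with von Neumann entropies, as in Ref. [13]. The symbol $C^{\rm work}$ always refers to classical agents.

The same accounting applies to the environment. An *implementation* of $\mathtt{env}$ is a machine with a finite classical or quantum memory $Z_t$ that reproduces the channel. It need not resemble the model used to define the channel. In round $t$ it pays the Landauer cost $H(A_tZ_t)-H(S_tZ_{t+1})$.

Let $\mathtt{rnd}$ be the agent whose actions are independent and uniform. Against this agent, the cost equals $k_t+H(Z_t)-H(Z_{t+1})$, where

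$$k_t=\log|\mathcal S|-H(S_t|Z_{t+1})\in[0,\log|\mathcal S|]. \tag{2}$$

The memory entropies telescope, which leads to the following definition.

**Definition 3.** The *classical cost* $K^{\rm cl}(\mathtt{env})$ is the infimum of $\liminf_n\frac1n\sum_{t<n}k_t$ over all classical implementations. The *quantum cost* $K^{\rm qu}(\mathtt{env})\le K^{\rm cl}(\mathtt{env})$ is the infimum over all quantum implementations.

These are the least costs of the environment in the particular loop $(\mathtt{rnd},\mathtt{env})$. They are therefore also lower bounds on the cost of serving arbitrary agents.

## III. Work Capacity from a Hidden Entropy

An agent has access to the hidden state only through its beliefs. We therefore assign entropies to beliefs, and require only that forgetting never lowers them.

**Definition 4.** A *hidden entropy* is a continuous concave function $\sigma:\Delta(\mathcal Z)\to\mathbb R$. We write $\sigma(Z|X)=\sum_xp(x)\,\sigma(p_{Z|X=x})$.

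**Theorem 1.** *For every communicating environment model and every initial distribution,*

$$C^{\rm work}(\mathtt{env})=\inf_\sigma\ \max_{q\in\Delta(\mathcal A\times\mathcal Z)}\Big[H(A)+\sigma(Z|A)-H(S)-\sigma(Z'|S)\Big]. \tag{3}$$

*Here $\sigma$ ranges over hidden entropies, and $(A,Z,S,Z')$ has distribution $q(a,z)\,\phi(s,z'|a,z)$.*

Equation (3) refers to one round and contains no agent memory. For $|\mathcal Z|=1$ it reduces to the memoryless formula of Ref. [1]. If $\sigma$ is the Shannon entropy, the bracket is the Landauer cost of one step of the model. The capacity is obtained by minimizing over *all* concave functions, whether or not they are the entropy of a physical memory. This freedom is what leaves room for irreversibility.

The function $\sigma$ plays the role of a storage function [15], and obtaining an entropy by convex duality follows an idea of Feinberg and Lavine [16]. The main difficulty is achievability. Duality produces an ideal agent that has infinite memory and is correlated with the environment from the start. A finite agent must create these correlations, and must renew them as discretization errors accumulate. It does so by guessing, recording what happens, and applying rejection sampling to its record.

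That step is a finite form of the merging of opinions [17]. Finite-memory approximation is known for partially observed decision processes with prescribed rewards [18]. Here the reward itself depends on what the agent remembers.

**Corollary 1.** *For communicating models with rational entries, $C^{\rm work}$ can be computed to any prescribed accuracy. For general rational models, no algorithm computes it to within $1/10$.*

So the hypothesis of Theorem 1 cannot simply be dropped. The negative half uses probabilistic automata, as Elkouss and Pérez-García did for communication capacity [19]. Both results are proved in Sec. B of the Supplemental Material.

## IV. Passive Environments

We call an environment *passive* if its work capacity is zero. Every environment is causal: summing $\nu$ over the *last percept* removes the last round. Passivity turns out to be the mirror image of this property.

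**Theorem 2.** *For a communicating model, the following are equivalent.*

*(i) $C^{\rm work}(\mathtt{env})=0$.*

*(ii) Summing over the first action removes the first round. That is, for all $n\ge1$ and all arguments,*

$$\sum_{a_0}\nu_\pi(s_{0:n}|a_{0:n})=\nu_\pi(s_{1:n}|a_{1:n}), \tag{4}$$

*where the right side is $1$ for $n=1$.*

*(iii) Every classical or quantum agent satisfies $W_n\le\log\max_z[p_{Z_0}(z)/\pi(z)]$ for all $n$.*

*It suffices to check Eq. (4) for $n\le|\mathcal Z|$. If it fails, some classical agent with at most $|\mathcal Z|$ memory states has a positive work rate.*

Equation (4) says that the numbers $\nu_\pi$ also define a causal channel from percepts to actions that runs backward in time. It is a linear condition on observable probabilities. It does not require the reversed channel to be produced by reversing any physical mechanism. The proof is in Sec. C of the Supplemental Material.

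## V. Bound Work

For $d\ge1$, the *inner-product environment* $\mathtt{ip}_d$ has $\mathcal A=\mathcal S=\mathcal Z=\mathbb F_2^d\times\mathbb F_2$ and a uniform initial state. In the state $Z_t=(X_{t-1},O_{t-1})$, it responds to the action $A_t=(X_t,B_t)$ by

$$O_t=O_{t-1}+X_{t-1}\cdot X_t,\qquad S_t=(X_t,\,B_t+O_t),\qquad Z_{t+1}=(X_t,O_t). \tag{5}$$

The environment thus returns $X_t$ unchanged and flips at most one bit. For $d=1$, each pair of consecutive rounds forms a Popescu–Rohrlich box [20].

**Theorem 3 (Bound work).** *For every $d\ge1$:*

*(i) $C^{\rm work}(\mathtt{ip}_d)=0$. Moreover, $W_n\le0$ for all $n$ and all classical or quantum agents, even if they act jointly on several copies of $\mathtt{ip}_d$.*

*(ii) $K^{\rm cl}(\mathtt{ip}_d)=K^{\rm qu}(\mathtt{ip}_d)=d=\log|\mathcal S|-1$.*

*(iii) The cost is robust. Let a machine with a finite quantum memory, and possibly time-dependent operations, serve $N$ registers driven by independent uniform actions. On each register, write its percept as $(\hat X_t,B_t+O_t)$. Suppose that, on each register, the events $\hat X_t\ne X_t$ and $O_{t+1}\ne O_t+X_t\cdot X_{t+1}$ each have probability at most $\varepsilon\le1/10$. Then*

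$$k_t\ge N\big[(1-5\varepsilon)d-h_2(5\varepsilon)\big]. \tag{6}$$

The agent $\mathtt{rnd}$ receives uniform percepts, so it attains the capacity $W=0$. Nevertheless, the loop $(\mathtt{rnd},\mathtt{ip}_d)$ dissipates at least $d$ units of work per round, however its two parties are built. This settles the question of Ref. [1]. By Eq. (2), no environment has a cost above $\log|\mathcal S|$, so the gap is within one unit of the maximum.

The first $n\ge2$ rounds also settle the question for combs [7]. They yield no work, while a machine that ends with its memory restored pays $\sum_{t<n}k_t\ge(n-1)d$. By Eq. (6), implementing many copies together with vanishing error does not reduce the cost per copy.

The mechanism is as follows. To be ready for every possible next action, the environment must store the function $y\mapsto O_t+X_t\cdot y$, and hence a copy of $X_t$. The original is returned to the agent, so the copy must later be erased without it. The agent cannot exploit this copy, because it is allowed only one value of the function, and that value is masked by $O_t$.

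The proof, in Sec. D of the Supplemental Material, uses the Fourier argument of Cleve, van Dam, Nielsen, and Tapp for inner products [21]. It also shows that the gap persists on an open set of models. An analogy between nonlocal boxes and bound entanglement was drawn earlier, for communication, by Piani et al. [22].

## VI. Example: Bell Correlations in Time

### A. Environment

Let $P(o,o'|x,y)$ be a no-signalling correlation, with settings in a finite set $\mathcal X$ and outcomes in a finite cyclic group $\mathcal O$. The environment $\mathtt{env}_P$ has alphabet $\mathcal X\times\mathcal O$ and operates in independent blocks of two rounds:

- In an even round it maps $(x,b)$ to $(x,b+o)$, with $o$ drawn from $P(o|x)$.
- In the following round it maps $(y,b')$ to $(y,b'+o')$, with $o'$ drawn from $P(o'|o,x,y)$.

Let $\mathcal L$ be the set of local correlations and $\mathcal Q$ the set of finite-dimensional quantum correlations. For $\mathcal C\in\{\mathcal L,\mathcal Q\}$, define

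$$\delta(P,\mathcal C)=\inf_{Q\in\mathcal C}\ \mathbb E_{x,y}\,\tfrac12\|P(\cdot|x,y)-Q(\cdot|x,y)\|_1,$$

$$\eta(P,\mathcal C)=\inf\{\eta\in[0,1]:P\ge(1-\eta)Q\text{ for some }Q\in\mathcal C\},$$

where $x$ and $y$ are independent and uniform.

**Theorem 4.** *For every no-signalling $P$, the environment $\mathtt{env}_P$ is passive, and*

$$\tfrac12\delta(P,\mathcal L)^2\le K^{\rm cl}(\mathtt{env}_P)\le\tfrac12\eta(P,\mathcal L)\log|\mathcal X|,$$

$$\tfrac12\delta(P,\mathcal Q)^2\le K^{\rm qu}(\mathtt{env}_P)\le\tfrac12\eta(P,\mathcal Q)\log|\mathcal X|.$$

*No algorithm computes $K^{\rm qu}(\mathtt{env}_P)$ to arbitrary prescribed accuracy from a rational $P$.*

Hence the classical cost vanishes exactly for local $P$. If all entries of $P$ are positive, the quantum cost vanishes exactly when $P$ lies in the closure of $\mathcal Q$. For the isotropic box that wins the CHSH game with probability $p$, the thresholds are those of Bell and Tsirelson [23]:

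| Winning probability | $C^{\rm work}$ | $K^{\rm qu}$ | $K^{\rm cl}$ |
|---|---|---|---|
| $1/2\le p\le3/4$ | $0$ | $0$ | $0$ |
| $3/4<p\le\cos^2(\pi/8)$ | $0$ | $0$ | $>0$ |
| $\cos^2(\pi/8)<p\le1$ | $0$ | $>0$ | $>0$ |

In the middle row, a quantum machine runs at zero cost while every classical machine dissipates.

The cost is governed by the information that the memory holds about the first setting. Classically, this quantity is known as measurement dependence [24]. Related links between Bell-type bounds and time symmetry, reversibility, or erasure appear in Refs. [25–27], without a comparison of cost and extractable work.

### B. Agent Models

Bound work cannot be extracted directly, but it can be activated. Consider a game $G$ with independent uniform questions in $\mathcal X$, answers in $\mathcal O$, and classical value $\omega$.

The *referee environment* $\mathtt{ref}_G$ has alphabet $\mathcal X\times\mathcal O\times\{0,1\}$. Write $A_t=(X_t,B_t,R_t)$ and $S_t=(Y_t,C_t,F_t)$. The referee behaves as follows:

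- In every round it draws $(Y_t,C_t)$ afresh and uniformly, and reads $O_t=B_t-C_{t-1}$ as an answer, with $C_{-1}=0$.
- For even $t$, the bit $F_t$ is fresh and uniform.
- For even $t$, it sets $F_{t+1}=0$ if the answers $(O_t,O_{t+1})$ win on the questions $(X_t,Y_t)$. Otherwise $F_{t+1}$ is fresh and uniform.

We extend $\mathtt{env}_P$ to this alphabet by letting it transmit the extra bit unchanged. In the cascade $\mathtt{ref}_G\circ\mathtt{env}_P$, each action passes first through $\mathtt{env}_P$ and then through $\mathtt{ref}_G$.

**Theorem 5.** *Let $P$ be a no-signalling correlation that wins $G$ with certainty. Then*

$$C^{\rm work}(\mathtt{env}_P)=0,\qquad C^{\rm work}(\mathtt{ref}_G)\le\tfrac12\log(1+\omega),\qquad C^{\rm work}(\mathtt{ref}_G\circ\mathtt{env}_P)\ge\tfrac12 .$$

*If $P\in\mathcal Q$, a quantum agent attains the work rate $1/2$ with $\mathtt{ref}_G$ alone.*

For the CHSH game and the Popescu–Rohrlich box, the two capacities sum to at most $\frac12\log\frac74<0.404$, while their cascade has capacity at least $0.5$. This contradicts the subadditivity stated in Theorem 1(iii) of Ref. [1].

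The argument given there lets an agent alternate between two environments and bounds the contribution of each by its capacity. That step fails because the other environment then serves as additional agent memory, and the entropies are not conditioned on this memory. We do not use subadditivity anywhere.

Parallel repetitions of the magic-square game have perfect quantum strategies [28] and classical values tending to zero [29]. There are therefore classical environments from which a quantum agent extracts half a unit per round, while the best classical rate is arbitrarily small. Theorems 4 and 5 are proved in Sec. E of the Supplemental Material.

## VII. Discussion and Future Directions

A channel with memory has no single free energy. What it offers is fixed by the best concave function on an agent's beliefs. What it costs is fixed by the entropy of a physical memory, which must be ready for every action the agent might take. The two can differ by almost the full size of the register. This dissipation survives quasistatic operation, arbitrarily large finite memories, and quantum control.

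Several problems remain open.

- **Reversible environments.** Theorem 4 identifies the passive Bell environments that can be run for free. We do not have a formula for the cost of a general environment, or a general criterion for reversibility.
- **Complexity.** Corollary 1 gives no useful bound on running time, and the agents constructed for Theorem 1 are very large. How much memory is needed to come within $\varepsilon$ of capacity?
- **Quantum work capacity.** For communicating environments, Theorem 2 shows that the classical and quantum capacities vanish together. Theorem 5 shows that the two capacities can differ by an unbounded factor. A quantum counterpart of Eq. (3) would explain this advantage in general.

---

# Supplemental Material

## A. Background

We use the following published results. Facts F3–F5, Fano's and Pinsker's inequalities, and the standard properties of von Neumann entropy can be found in Ref. [32].

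**F1 (minimax [30]).** Let $X$ be compact and convex and $Y$ convex, both in topological vector spaces. If $F:X\times Y\to\mathbb R$ is affine and continuous in each argument, then $\max_X\inf_YF=\inf_Y\max_XF$.

**F2 (martingale coupling [31]).** Let $U,V$ be random points of a finite-dimensional simplex. If $\mathbb E\sigma(U)\ge\mathbb E\sigma(V)$ for all continuous concave $\sigma$, then $U$ and $V$ can be coupled so that $\mathbb E[V|U]=U$.

**F3 (continuity of conditional entropy).** For a distribution $p$ of $(M,A,S)$, put $g(p)=H(A|M)-H(S|M)$. Then $|g(p)-g(p')|\le\xi(\|p-p'\|_1)$, where $\xi$ is nondecreasing, depends only on $|\mathcal A|$, and tends to zero at zero.

**F4 (typical projectors and gentle measurement).** For a state $\rho$ and $\varepsilon>0$, there are projectors $\Pi$ that commute with $\rho^{\otimes N}$, satisfy $\operatorname{tr}\Pi\rho^{\otimes N}\to1$, and obey

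$$2^{-N(H(\rho)+\varepsilon)}\Pi\le\Pi\rho^{\otimes N}\Pi\le2^{-N(H(\rho)-\varepsilon)}\Pi .$$

For any state $\tau$ and projector $\Pi$, we have $\|\Pi\tau\Pi-\tau\|_1\le2\sqrt{1-\operatorname{tr}\Pi\tau}$.

**F5 (purifications).** Let $\psi$ purify $\rho$ on $Z\otimes Z^*$, with $\dim Z^*=\dim Z$. Every state $\rho'$ has a purification $\psi'$ on this space with $\frac12\|\psi-\psi'\|_1\le\sqrt{D(\rho'\|\rho)}$. This is Uhlmann's theorem combined with the fact that squared fidelity is at least $2^{-D}$. Every decomposition of $\rho'$ into positive operators is produced from $\psi'$ by a measurement on $Z^*$.

**F6 (probabilistic automata [33]).** It is undecidable whether a rational probabilistic finite automaton accepts some word with probability above $9/10$ or no word with probability above $1/10$, given that one of these holds.

**F7 (MIP\*=RE [34]).** It is undecidable whether a two-player game has value $1$ or value at most $1/2$ over $\mathcal Q$, given that one of these holds.

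In any loop, $(M_t,A_t,Z_t)$ is a finite Markov chain. Its time-averaged distribution therefore converges to a stationary distribution $\bar p$, which we extend to include the percept.

**Lemma A1.** *Every agent model satisfies $W\ge g(\bar p)=H(\Theta\bar p_{SM})-H(\bar p_{SM})$.*

*Proof.* Shifting one index in Eq. (1) shows that $W$ is the time average of $H(\Theta q_t)-H(q_t)$, where $q_t=p_{S_tM_t}$. If $\Theta$ has input $X\sim q$ and output $Y$, then

$$H(\Theta q)-H(q)=H(Y|X)-H(X|Y).$$

The first term is linear in $q$ and the second is concave, so the difference is convex. Jensen's inequality and continuity give the bound. The equality follows from $\Theta\bar p_{SM}=\bar p_{AM}$. ∎

## B. The formula for work capacity

For $q\in\Delta(\mathcal A\times\mathcal Z)$, put

$$w(q)=H(A)-H(S),\qquad \ell_\sigma(q)=\sigma(Z|A)-\sigma(Z'|S).$$

Both are continuous in $q$, since $v\mapsto\|v\|_1\sigma(v/\|v\|_1)$ extends continuously to $v=0$. Let $c(\sigma)=\max_q[w(q)+\ell_\sigma(q)]$ and $\gamma=\inf_\sigma c(\sigma)$. Theorem 1 asserts that $C^{\rm work}=\gamma$.

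### B.1 The upper bound

Apply the definition of $c(\sigma)$ to $q=p_{A_tZ_t|M_t=m}$ and average over $m$. This gives

$$H(A_t|M_t)-H(S_t|M_t)\le c(\sigma)+\sigma(Z_{t+1}|S_tM_t)-\sigma(Z_t|A_tM_t).$$

The pair $(A_{t+1},M_{t+1})$ is generated from $(S_t,M_t)$ with independent randomness. By concavity,

$$\sigma(Z_{t+1}|S_tM_t)\le\sigma(Z_{t+1}|A_{t+1}M_{t+1}).$$

The sum over $t$ now telescopes, and $\sigma$ is bounded, so $W\le c(\sigma)$. Thus, for every model,

$$0\le C^{\rm work}\le\gamma\le c(0)\le\log|\mathcal A|.$$

### B.2 An almost stationary agent with a correlated start

**Lemma B1.** *For all $\varepsilon,\zeta>0$, there are a finite set $\mathcal M$, a transition matrix $\theta$, and a distribution $p_{MAZ}$ such that $g(p)\ge\gamma-\varepsilon$ and one round of the loop moves $p$ by at most $\zeta$ in $\ell_1$ norm.*

*Proof.* Apply F1 to $\int(w+\ell_\sigma)\,d\lambda$, where $\lambda$ ranges over the weakly compact set of probability measures on $\Delta(\mathcal A\times\mathcal Z)$. We obtain a measure $\lambda$ with

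$$\int w\,d\lambda+\inf_\sigma\int\ell_\sigma\,d\lambda=\gamma .$$

Hidden entropies form a cone, so the infimum is $0$ or $-\infty$. Since $\gamma$ is finite,

$$\int w\,d\lambda=\gamma,\qquad\int\ell_\sigma\,d\lambda\ge0\quad\text{for all }\sigma. \tag{B1}$$

Draw $Q\sim\lambda$, then $(A,Z)\sim Q$, then $(S,Z')\sim\phi(\cdot|A,Z)$. Let $U$ be the conditional distribution of $Z$ given $(Q,A)$, and $V$ that of $Z'$ given $(Q,S)$. Equation (B1) states that $\mathbb E\sigma(U)\ge\mathbb E\sigma(V)$ for all $\sigma$.

By F2, we can generate from $V$ a variable $U'$ that is distributed as $U$ and satisfies $\mathbb E[V|U']=U'$. From $U'$, generate $(Q',A')$ using the conditional law of $(Q,A)$ given $U$. Then $(Q',A',U')$ is distributed as $(Q,A,U)$, and

$$\mathbb E[V|Q',A',U']=U'. \tag{B2}$$

Partition $\Delta(\mathcal A\times\mathcal Z)$ into finitely many Borel cells of $\ell_1$ diameter at most $\delta$. Let $M$ and $M'$ be the cells of $Q$ and $Q'$. Let $p$ be the law of $(M,A,Z)$, and define

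$$\theta(a',m'|s,m)=\Pr[A'=a',M'=m'\,|\,S=s,M=m],$$

choosing it arbitrarily when the condition has probability zero.

Let $p^+$ be the image of $p$ after one round, and put $\bar V=\mathbb E[V|M,S]$. Let $I$ be the indicator of the event $M'=m'$, $A'=a'$. Then

$$p^+(m',a',z)=\mathbb E[\bar V(z)I],\qquad p(m',a',z)=\mathbb E[U'(z)I]=\mathbb E[V(z)I],$$

where the last step uses Eq. (B2). Hence $\|p^+-p\|_1\le\mathbb E\|V-\bar V\|_1$.

The average $\bar Q=\mathbb E[Q|M]$ is within $\delta$ of $Q$. So the laws $u$ and $\bar u$ of $(S,Z')$ induced by $Q$ and $\bar Q$ are within $\delta$ of each other. Since $V=u(\cdot|S)$ and $\bar V=\bar u(\cdot|S)$,

$$\mathbb E\big[\|V-\bar V\|_1\,\big|\,Q\big]\le\|u-\bar u\|_1+\|u_S-\bar u_S\|_1\le2\delta .$$

Finally, $g(p)=\mathbb E\,w(\bar Q)$ tends to $\gamma$ as $\delta\to0$, by uniform continuity of $w$. ∎

### B.3 Creating the correlations

We now turn Lemma B1 into an admissible agent. Fix $\varepsilon\in(0,1/2)$ and put $\kappa=\min_z\pi(z)$. By irreducibility, there is an integer $L$ such that

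$$\Big\|\frac1L\sum_{u=1}^L\bar T^u\mu-\pi\Big\|_1\le\kappa\varepsilon\qquad\text{for all }\mu\in\Delta(\mathcal Z). \tag{B3}$$

Choose integers $R\ge1+4/(\kappa\varepsilon)$ and $J\ge1/(\kappa\varepsilon^2)$. Then take $(\mathcal M,\theta,p)$ from Lemma B1 with $\zeta=\varepsilon/(R^JL)$.

Call $r_t=(m_t,a_t,s_t)$ the record of round $t$. Let $\mathbb P$ be the law of the records when $\theta$ is started from $p_{MAZ}$. Let $\mathbb P_\mu$ be their law when it is started from the product $p_{MA}\otimes\mu$. Stochastic maps contract the $\ell_1$ norm, so

$$\text{under }\mathbb P,\text{ the law of }r_t\text{ is within }\varepsilon\text{ of }p_{MAS}\text{ for all }t<R^JL. \tag{B4}$$

Since $p_{MAZ}\le\kappa^{-1}p_{MA}\otimes\pi$, the likelihood ratio

$$f_t=\mathbb P(r_{0:t})/\mathbb P_\pi(r_{0:t}),$$

with $0/0=0$, takes values in $[0,1/\kappa]$. Under $\mathbb P_\pi$ it is a martingale of mean one, so $\mathbb E_\pi f_t^2\le1/\kappa$. Orthogonality of martingale increments gives

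$$\sum_{j=0}^{J-1}\mathbb E_\pi\big(f_{R^{j+1}L}-f_{R^jL}\big)^2\le1/\kappa .$$

Therefore some $\tau=R^jL$ with $j<J$ satisfies $\mathbb E_\pi|f_{R\tau}-f_\tau|\le\varepsilon$. As measures on the first $R\tau$ records, this means

$$\|f_\tau\mathbb P_\pi-\mathbb P\|_1\le\varepsilon. \tag{B5}$$

The agent cycles through three stages, keeping the stage and a step counter in its memory.

1. *Wait.* Draw $u$ uniformly from $\{1,\dots,L\}$ and play $u$ independent uniform actions.
2. *Test.* Draw $(m_0,a_0)\sim p_{MA}$ and simulate $\theta$ for steps $0,\dots,\tau-1$, storing all records. Accept with probability $\kappa f_\tau(r_{0:\tau})$. On rejection, return to stage 1.
3. *Run.* On acceptance, continue the simulation for steps $t=\tau,\dots,R\tau-1$, keeping only $t$ and $m_t$. Then return to stage 1.

This is a finite agent model. The costs of recording and erasing are included in Eq. (1). By Lemma A1, it suffices to bound $g(\bar p)$, so we work with the stationary chain.

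Let $v(z)$ be the probability that a waiting stage begins in a given round with hidden state $z$. Put $\alpha=\|v\|_1$, which is positive because cycles have bounded length. The corresponding vector for the beginning of a test is $L^{-1}\sum_{u=1}^L\bar T^uv$. By Eq. (B3), a test therefore starts from $p_{MA}\otimes\mu$ with $\|\mu-\pi\|_1\le\kappa\varepsilon$. It follows that

$$\|f_\tau\mathbb P_\mu-f_\tau\mathbb P_\pi\|_1\le\varepsilon. \tag{B6}$$

In particular, $f_\tau\mathbb P_\mu$ has total mass within $\varepsilon$ of one, and the acceptance probability $p_{\rm acc}$ is at least $\kappa/2$.

Stages 1 and 2 together have probability at most $\alpha(L+\tau)\le2\alpha\tau$. Stage 3 has probability $\alpha\,p_{\rm acc}(R-1)\tau$, which is at most one. Hence the agent is outside stage 3 with probability at most $4/[\kappa(R-1)]\le\varepsilon$.

Given acceptance, the law of the records is $f_\tau\mathbb P_\mu$ normalized. Normalizing moves this measure by at most $\varepsilon$. By Eqs. (B4)–(B6), conditional on any step of stage 3, the current record has a law within $4\varepsilon$ of $p_{MAS}$.

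The stage and the step are functions of the memory, so $g(\bar p)$ is the average of the conditional values of $g$. Each of these is at least $-\log|\mathcal A|$. With F3, we obtain

$$W\ge g(\bar p)\ge\gamma-\varepsilon-\xi(4\varepsilon)-2\varepsilon\log|\mathcal A|. \tag{B7}$$

Letting $\varepsilon\to0$ proves Theorem 1. ∎

### B.4 Computability

*Proof of Corollary 1.* Minima of finitely many rational linear functions are uniformly dense among hidden entropies, and $|c(\sigma)-c(\sigma')|\le2\|\sigma-\sigma'\|_\infty$. For each such $\sigma$, the number $c(\sigma)$ is the maximum over a simplex of an explicit function with a computable modulus of continuity. We can thus enumerate upper bounds that approach $C^{\rm work}$.

For a rational agent, $\bar p$ is computable by linear algebra, and $g(\bar p)\le C^{\rm work}$. Among agents with a fixed pattern of zero entries, the recurrent classes of the chain are fixed. Their stationary distributions and absorption probabilities, and hence $\bar p$, then vary continuously. Rational agents are dense within each pattern. By Eq. (B7), we can therefore enumerate lower bounds that approach $C^{\rm work}$. Run both enumerations until they agree to the required accuracy.

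For general models, take an automaton as in F6, and let the actions be its letters together with a stop symbol. The environment runs the automaton while emitting independent uniform percepts. At the stop symbol it enters an absorbing *good* state if the automaton accepts, and an absorbing *bad* state otherwise. Percepts are constant in the good state and uniform in the bad state.

Suppose no word is accepted with probability above $1/10$. The percepts before the stop reveal nothing about the automaton, so no agent reaches the good state with a greater probability. Then $H(S_t|M_t)\ge H(S_t|M_tZ_t)\ge0.9\log|\mathcal S|$, and $C^{\rm work}\le0.1\log|\mathcal S|$.

In the other case, an agent can play a suitable word, stop, and act uniformly thereafter. This gives $C^{\rm work}\ge0.9\log|\mathcal S|-h_2(0.1)$. The two bounds differ by more than $0.3$, so an approximation to within $1/10$ would contradict F6. ∎

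## C. Passivity and reversed causality

This section proves Theorem 2. The implication (iii) ⇒ (i) is immediate.

### C.1 Reversed causality forbids work extraction

Assume (ii), and put $D_0=\max_zp_{Z_0}(z)/\pi(z)$. The channel $\nu=\nu_{p_{Z_0}}$ then satisfies $\nu\le D_0\nu_\pi$. For a quantum agent, let $\rho_t$ and $\omega_t$ be the states of $A_tM_t$ and $S_tM_t$. Then $\rho_{t+1}=\Theta(\omega_t)$ and

$$W_n=\sum_{t<n}[H(\rho_t)-H(\omega_t)].$$

Fix $n$ and $\varepsilon>0$, and run $N$ independent copies of the loop. Before each environment step, test the typical projector $\Pi_t$ of $\rho_t^{\otimes N}$. After it, test the typical projector $\Omega_t$ of $\omega_t^{\otimes N}$. By F4, applied to one test at a time, the probability that all $2n$ tests pass tends to one. This probability equals

$$\sum_{a_{0:n},\,s_{0:n}}\nu^{\otimes N}(s_{0:n}|a_{0:n})\ \operatorname{tr}\big[\Omega_{n-1}\,\mathcal J_{n-1}\mathcal E_{n-2}\mathcal J_{n-2}\cdots\mathcal E_0\mathcal J_0(X)\big]. \tag{C1}$$

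Here each symbol $a_t,s_t$ is an $N$-tuple, $X=\Pi_0\rho_0^{\otimes N}\Pi_0$, and

$$\mathcal J_t(Y)=|s_t\rangle\langle a_t|\,Y\,|a_t\rangle\langle s_t|,\qquad\mathcal E_t(Y)=\Pi_{t+1}\,\Theta^{\otimes N}(\Omega_tY\Omega_t)\,\Pi_{t+1}.$$

By F4, $X\le2^{-N(H(\rho_0)-\varepsilon)}\mathbb 1$ and $\Omega_t\le2^{N(H(\omega_t)+\varepsilon)}\omega_t^{\otimes N}$. The second inequality gives

$$\mathcal E_t(\mathbb 1)\le c_t\mathbb 1,\qquad c_t=2^{N(H(\omega_t)-H(\rho_{t+1})+2\varepsilon)}.$$

Define

$$\mathcal F_t(Y)=\mathcal E_t(Y)+\big[c_t\mathbb 1-\mathcal E_t(\mathbb 1)\big]\frac{\operatorname{tr}Y}{\operatorname{tr}\mathbb 1}.$$

Then $\mathcal F_t-\mathcal E_t$ is completely positive and $\mathcal F_t(\mathbb 1)=c_t\mathbb 1$. Expression (C1) can only increase if we replace $\nu$ by $D_0\nu_\pi$, each $\mathcal E_t$ by $\mathcal F_t$, and $X$ by its upper bound.

After these replacements, the sum can be evaluated exactly. The operator $\mathcal J_0(\mathbb 1)=|s_0\rangle\langle s_0|\otimes\mathbb 1$ does not depend on $a_0$. Equation (4) is preserved under tensor products, so the sum over $a_0$ removes round $0$ from $\nu_\pi^{\otimes N}$. The sum over $s_0$ then restores the identity, which $\mathcal F_0$ multiplies by $c_0$. Repeating this for every round bounds (C1) by

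$$D_0^N\,2^{-N(H(\rho_0)-\varepsilon)}\,c_0\cdots c_{n-2}\,\operatorname{tr}\Omega_{n-1}\ \le\ 2^{N(\log D_0-W_n+2n\varepsilon)}.$$

Since (C1) tends to one and $\varepsilon$ is arbitrary, $W_n\le\log D_0$. This proves (iii). The argument used only Eq. (4) and $\nu\le D_0\nu_\pi$.

### C.2 Every violation yields work

Put $\delta_s=\sum_aT_{s|a}\pi-\pi$. Stationarity of $\pi$ gives $\sum_s\delta_s=0$. If (ii) fails, then for some $k\ge0$ and some symbols,

$$\mathbf 1^\top T_{s_k|a_k}\cdots T_{s_1|a_1}\delta_{s_0}\ne0. \tag{C2}$$

Consider the span of the row vectors $\mathbf 1^\top T_{s_j|a_j}\cdots T_{s_1|a_1}$ over all words of length $j\le k$. It has dimension one for $k=0$ and grows strictly with $k$ until it stabilizes. We may therefore take $k\le|\mathcal Z|-1$, which corresponds to $n\le|\mathcal Z|$ in Eq. (4).

Let $|\mathcal M|=k+1$. Choose an orthonormal basis $\chi_0,\dots,\chi_k$ of $\mathbb R^{\mathcal M}$ with $\chi_0$ constant and positive. Write $e_s$ for the standard basis vectors of the register, and define

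$$\Theta_0=\frac{\mathbf 1\mathbf 1^\top}{|\mathcal S|}\otimes\chi_0\chi_0^\top,$$

$$B=e_{a_1}\Big(e_{s_0}-\frac{\mathbf 1}{|\mathcal S|}\Big)^{\top}\otimes\chi_1\chi_0^\top+\sum_{j=1}^{k-1}e_{a_{j+1}}e_{s_j}^\top\otimes\chi_{j+1}\chi_j^\top,$$

with $B=0$ if $k=0$. All row and column sums of $B$ vanish. For small $\eta>0$, the matrix $\Theta=\Theta_0+\eta B$ is thus doubly stochastic with positive entries. We use it as the agent.

The environment acts on register, memory, and hidden state by $\Phi=\sum_{s,a}e_se_a^\top\otimes\mathbb 1\otimes T_{s|a}$. Put $v_1=\delta_{s_0}$ and $v_{j+1}=T_{s_j|a_j}v_j$, and let

$$x=\mathbf 1\otimes\chi_0\otimes\pi+\sum_{j=1}^k\eta^j\,e_{a_j}\otimes\chi_j\otimes v_j .$$

Then

$$\Phi x=\mathbf 1\otimes\chi_0\otimes\pi+\sum_se_s\otimes\chi_0\otimes\delta_s+\sum_{j=1}^k\eta^j\sum_se_s\otimes\chi_j\otimes T_{s|a_j}v_j. \tag{C3}$$

Applying $\Theta_0$ to Eq. (C3) returns the first term of $x$, and applying $\eta B$ returns the remaining terms. Hence $\Theta\Phi x=x$. The chain $\Theta\Phi$ is irreducible, because $\Theta$ is positive and the model is communicating. So $x$ is a positive multiple of its stationary distribution.

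Now sum Eq. (C3) over the hidden state. The first term becomes uniform. The remaining terms have total mass zero, and their component along $e_{s_k}\otimes\chi_k$ is $\eta^k\mathbf 1^\top v_{k+1}$, which is nonzero by Eq. (C2). Thus $\bar p_{SM}$ is not uniform.

By strict concavity of $-u\log u$, a positive doubly stochastic matrix strictly increases the entropy of every nonuniform distribution. Lemma A1 gives $W>0$. This proves (i) ⇒ (ii) and the remaining claims. ∎

## D. The inner-product environment

*Proof of Theorem 3(i).* Let $e$ be a standard basis vector of $\mathbb F_2^d$. Playing $X=e$ once or twice leads from any state to the two states $(e,0)$ and $(e,1)$, and from these every state is reachable. So the model is communicating, and its stationary distribution $\pi$ is uniform.

Let $u_y$ be the uniform distribution on $\{(y,0),(y,1)\}$. By Eq. (5),

$$T_{(x',c)|(x,b)}\,u_y=\tfrac12\,\delta_{x,x'}\,e_{(x,\,b+c)},$$

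which does not depend on $y$. It follows that $\sum_aT_{(x,c)|a}\pi=u_x$. The vectors $u_x$ and $\pi$ have equal mass and equal images under every $T_{s|a}$, so Eq. (4) holds. Section C.1 applies with $D_0=1$, and it applies equally to tensor powers of the channel. ∎

*Proof of Theorem 3(iii).* Fix one register. Let $\rho_{x,o}$ be the state of the entire memory $Z_{t+1}$ given $X_t=x$ and $O_t=o$.

The actions of round $t+1$ are independent of the past. Averaging over $B_{t+1}$ and over the other registers, we obtain Hermitian operators $-\mathbb 1\le E_y\le\mathbb 1$ such that

$$\mathbb E\big[(-1)^{O_{t+1}}\,\big|\,X_t=x,\ O_t=o,\ X_{t+1}=y\big]=\operatorname{tr}\rho_{x,o}E_y .$$

Define $F_x=2^{-d}\sum_y(-1)^{x\cdot y}E_y$. Parseval's identity gives

$$\sum_xF_x^2=2^{-d}\sum_yE_y^2\le\mathbb 1 .$$

So the operators $F_x^2$ can be completed to a measurement on the memory. By the hypothesis and the Cauchy–Schwarz inequality,

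$$1-2\varepsilon\le\sum_{x,o}p(x,o)(-1)^o\operatorname{tr}\rho_{x,o}F_x\le\Big(\sum_{x,o}p(x,o)\operatorname{tr}\rho_{x,o}F_x^2\Big)^{1/2}.$$

This measurement therefore finds $X_t$ with error at most $4\varepsilon$, and $\hat X_t$ with error at most $5\varepsilon$. Data processing and Fano's inequality give

$$H(\hat X_t|Z_{t+1})\le h_2(5\varepsilon)+5\varepsilon d .$$

Each percept contains one further bit. By subadditivity of conditional entropy, the $N$ percepts together have entropy at most $N[1+h_2(5\varepsilon)+5\varepsilon d]$ given $Z_{t+1}$. Subtracting this from $N(d+1)$ proves Eq. (6). ∎

*Proof of Theorem 3(ii).* Part (iii) with $N=1$ and $\varepsilon=0$ gives $K^{\rm qu}\ge d$. The model in Eq. (5) has $H(S_t|Z_{t+1})=1$, so $K^{\rm cl}\le d$. ∎

*Stability.* Given $0<\varepsilon\le1/10$, Theorem 1 provides a hidden entropy with $c(\sigma)<\varepsilon$ for $\mathtt{ip}_d$. For fixed $\sigma$, the number $c(\sigma)$ is continuous in $\phi$. All sufficiently close models therefore have $C^{\rm work}<\varepsilon$. They also satisfy the hypothesis of part (iii) in every round, so their quantum cost is at least $(1-5\varepsilon)d-h_2(5\varepsilon)$.

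## E. Details on the Example

### E.1 Passivity and cost of Bell environments

*Passivity.* Model $\mathtt{env}_P$ with an initial state $\bot$ and the states $(x,o)$ for which $P(o|x)>0$. This model is communicating. Put $v_x=\sum_oP(o|x)\,e_{(x,o)}$, and let $\bar v$ be the average of the $v_x$. Then

$$\pi=\tfrac12(e_\bot+\bar v),\qquad\sum_aT_{(x,c)|a}\pi=\tfrac12(e_\bot+v_x).$$

By no-signalling, $T_{s|a}v_x$ does not depend on $x$. Hence Eq. (4) holds, and Theorem 2 gives passivity. An extra bit that is transmitted unchanged does not affect Eq. (4).

*Lower bounds.* Take any implementation and an even round $t$. Let $\rho_{o|x}$ be the subnormalized state of $Z_{t+1}$ for outcome $o$, given the setting $x$ and averaged over everything else. The next round, averaged over $b'$, performs measurements $\{E_{o'|y}\}$ with

$$P(o,o'|x,y)=\operatorname{tr}\rho_{o|x}E_{o'|y}.$$

Put $\rho_x=\sum_o\rho_{o|x}$ and $\rho=\mathbb E_x\rho_x$. The percept contains $X_t$, so

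$$k_t\ge I[X_t;Z_{t+1}]=\mathbb E_xD(\rho_x\|\rho). \tag{E1}$$

Let $\psi$ purify $\rho$. By F5, each $\rho_x$ has a purification $\psi_x$ within trace distance $\sqrt{D(\rho_x\|\rho)}$ of $\psi$. There is also a measurement $\{G_{o|x}\}$ on the purifying system that produces the operators $\rho_{o|x}$ from $\psi_x$.

Measuring $G_{o|x}$ and $E_{o'|y}$ on $\psi_x$ gives $P$. The same measurements on the fixed state $\psi$ give a correlation in $\mathcal Q$. Jensen's inequality and Eq. (E1) now yield $\delta(P,\mathcal Q)^2\le k_t$.

For a classical memory, $P=\sum_zp(z|x)\,p(o|x,z)\,p(o'|y,z)$. Replacing $p(z|x)$ by $p(z)$ gives a local correlation, and Pinsker's inequality yields $\delta(P,\mathcal L)^2\le k_t$. In odd rounds $k_t\ge0$. Averaging over time proves both lower bounds.

*Upper bounds.* Suppose $P\ge(1-\eta)Q$. Then $P=(1-\eta)Q+\eta P'$ for a no-signalling correlation $P'$. In each even round, the machine tosses a coin and stores the result:

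- With probability $1-\eta$, it prepares the shared state of $Q$, obtains $o$ from the first part, and keeps only the second part.
- With probability $\eta$, it draws $o$ from $P'$ and stores $(x,o)$.

In the odd round it produces $o'$ accordingly and returns its memory to a fixed pure state. If $Q$ is local, this machine is classical.

The uniform $b$ masks the outcome, so $k_t=I[X_t;Z_{t+1}]$ in even rounds. The memory is independent of $X_t$ in the first branch, so this is at most $\eta\log|\mathcal X|$. In odd rounds $k_t=0$. This proves the upper bounds.

*Uncomputability.* Suppose $K^{\rm qu}(\mathtt{env}_P)$ were computable. Take a game as in F7, padded so that both players have the same alphabets, and let $\omega^*$ be its value over $\mathcal Q$. Put $\beta=1/(10|\mathcal X|^2)$, and choose a rational $0<\eta\le1/10$ with $\eta\log|\mathcal X|\le\beta^2/4$.

Construct a finite rational net of the no-signalling polytope with entrywise accuracy $\eta/|\mathcal O|^2$. Mix each net point with the uniform correlation, giving the latter weight $\eta$. For every $Q\in\mathcal Q$, one of the resulting points $P$ satisfies $P\ge(1-\eta)Q$, and hence $K^{\rm qu}(\mathtt{env}_P)\le\beta^2/8$.

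Estimate the cost of each point to within $\beta^2/8$, and keep the points whose estimate is at most $\beta^2/4$. By the preceding observation, the best retained point wins with probability at least $0.9\,\omega^*$.

Every retained point has cost below $\beta^2/2$, so $\delta(P,\mathcal Q)<\beta$. It therefore wins with probability at most $\omega^*+|\mathcal X|^2\beta=\omega^*+0.1$. We could thus distinguish $\omega^*=1$ from $\omega^*\le1/2$, contradicting F7. This completes the proof of Theorem 4. ∎

### E.2 Activation and quantum advantage

*Proof of Theorem 5.* Passivity of $\mathtt{env}_P$ was shown above.

Consider a classical agent interacting with $\mathtt{ref}_G$, and let $t$ be even. The percept $S_t$ is uniform and independent of $(M_t,X_t,O_t)$, so

$$H(A_t|M_t)-H(S_t|M_t)\le H(X_t|M_t)-\log|\mathcal X|. \tag{E2}$$

In the next round, conditioning additionally on whether the game was won gives $H(S_{t+1}|M_{t+1})\ge\log|\mathcal S|-\Pr[\text{win}]$. Hence

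$$H(A_{t+1}|M_{t+1})-H(S_{t+1}|M_{t+1})\le\Pr[\text{win}]. \tag{E3}$$

Given $M_t=m$, the pair $(Y_t,O_{t+1})$ is generated from $S_t$ and fresh randomness. It is therefore independent of $(X_t,O_t)$, and $Y_t$ is uniform. Define

$$\beta_m(x)=\max_o\ \Pr\big[(o,O_{t+1})\text{ wins on }(x,Y_t)\,\big|\,M_t=m\big].$$

The uniform average of $\beta_m$ is the winning probability of a local strategy, so it is at most $\omega$. Conditional on $m$, the right sides of Eqs. (E2) and (E3) sum to at most

$$\sum_xp(x|m)\beta_m(x)+H(X_t|M_t=m)-\log|\mathcal X|\ \le\ \log\mathbb E_x2^{\beta_m(x)}\ \le\ \log(1+\omega).$$

The first step is Gibbs' inequality, and the second uses $2^\beta\le1+\beta$ on $[0,1]$. Averaging over $m$ and over time gives $C^{\rm work}(\mathtt{ref}_G)\le\frac12\log(1+\omega)$.

For the cascade, use the memoryless agent that copies $(Y_t,C_t)$ into its next action and appends a uniform bit. For even $t\ge2$, the referee receives $(X_t,\,C_{t-1}+o)$ and then $(Y_t,\,C_t+o')$, with $(o,o')\sim P(\cdot|X_t,Y_t)$. The game is therefore always won. The actions are uniform. The percepts have entropy $\log|\mathcal S|$ in even rounds and $\log|\mathcal S|-1$ in odd rounds. Thus $W=1/2$.

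If $P\in\mathcal Q$, a quantum agent can perform this copying step followed by the implementation of $\mathtt{env}_P$ from Sec. E.1 with $\eta=0$. That implementation maps uniform inputs to uniform outputs that are independent of its memory. After the first block, $H(A_t|M_t)=\log|\mathcal A|$ in every round. The percepts are independent of $M_t$ and have the entropies just given, so again $W=1/2$. ∎
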